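# Incentivizing Evaluation via Targeted Access to Ground Truth: Noisy Low-Quality Signals Can Make Things Better

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer grading systems must motivate costly evaluation while rarely consulting trusted evaluators. Gao, Wright and Leyton-Brown showed that when agents share a free but irrelevant signal, such as an essay's length, many peer-prediction mechanisms need at least as many spot checks as a mechanism that ignores peers. We ask whether the designer can exploit this same feature by using it to choose which objects to check.

We study one object, $n$ agents, rewards in $[0,1]$, and label-symmetric evaluations. Agents see their free signals before deciding whether to work, and we require truthful effort in every equilibrium. We characterize the least spot check probability over all finite, simultaneous mechanisms whose checks do not depend on reports, and give an anonymous mechanism that approaches it.

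If agents perceive the feature exactly, nothing is saved. Now suppose that they perceive it with independent Gaussian noise of size $\sigma$, and that the mechanism that ignores peers needs a check probability below $1-1/n$. Then one explicit constant $\lambda_*>0$ governs two sharp results. For a standard Laplace feature, arbitrarily rare checks suffice if and only if $0<\sigma\le\lambda_*$. For a standard normal feature, the optimal probability is $\exp(-(\lambda_*^2/2+o(1))/\sigma^2)$ as $\sigma\to0$. Both lower bounds rest on Gaussian isoperimetry.

## 1 Introduction

Large courses, review sites and labeling platforms rely on evaluations that are costly to produce and costly to verify. We use peer grading as a running example. An instructor asks several students to grade each essay. She can reward them for agreeing with one another, which is the approach of peer prediction. She can also *spot check* an essay by having a teaching assistant grade it, which she would like to do rarely.

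Gao, Wright and Leyton-Brown (2016) identified an obstacle. A glance at an essay reveals *low-quality signals*, such as its apparent length, on which students can coordinate without reading. For a large family of peer-prediction mechanisms, they proved that making truthful effort Pareto dominant takes a spot check probability of at least $p_{\rm ds}$. This is the probability at which a *peer-insensitive* mechanism, which never compares students, already makes truthful effort a dominant strategy. Later work has sought to discount or penalize the use of low-quality signals (Kong and Schoenebeck, 2018; Yu and Zhang, 2026).

However, the instructor can see an essay's length too. Suppose she announces that she will check the longest essays. Can a feature that says nothing about quality then *save* ground truth, and how much?

If students perceive length exactly, they simply shirk on short essays. Suppose instead that their impressions differ slightly. A student who finds an essay very long expects a check, and reads it. A student who finds it a little shorter thinks that some peer probably found it very long. If he is scored against that peer, he reads it too. This reasoning can continue down to essays that nobody expects to be checked.

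Such contagion is familiar from global games (Carlsson and van Damme, 1993). Two difficulties arise in using it here. First, graders choose what to report as well as whether to work, so a peer's report may be worthless or misleading. Second, finding the least amount of ground truth requires ruling out every other reward function and every other way of targeting checks.

We address both difficulties for a single object with bounded rewards and label-symmetric evaluations. We give an anonymous mechanism whose reward rule is optimal, up to arbitrarily small loss, for every low-quality signal structure in our model (Theorem 1). For finite structures in which the designer sees whatever is common knowledge, ground truth can be saved exactly when agents sometimes disagree about the feature (Theorem 2). There is a floor that no structure beats (Theorem 3).

Our main results concern features perceived with Gaussian noise. For a normal feature, the optimal spot check probability tends to the floor as the noise vanishes. When effort is cheap enough, it tends to zero with an exponent that we determine exactly (Theorem 4). For a Laplace feature, we determine exactly the noise levels at which arbitrarily rare checks suffice (Theorem 5).

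For example, take two graders and $p_{\rm ds}=1/4$. If they perceive a standard Laplace feature exactly, every mechanism with only truthful equilibria must check a quarter of the essays. If their noise has any positive standard deviation up to about $0.95$, any positive fraction suffices. With more noise, the required fraction is again bounded away from zero.

## 2 Spot-Checking Mechanisms with Private Low-Quality Signals

A designer asks $n\ge2$ risk-neutral agents to evaluate one object, whose quality $q$ lies in a finite set $Q$. By paying an effort cost $c>0$, agent $i$ observes a *high-quality signal* $s^h_i\in Q$. A spot check gives the designer a *trusted report* $s^t\in Q$. These $n+1$ signals are i.i.d. given $q$. We make two assumptions about them.

* **Distinctness.** The prior distribution of $s^t$ and its $|Q|$ posteriors given $s^h_i$ are all different.
* **Label symmetry.** Some group of permutations acts transitively on $Q$, and applying any of them to all $n+1$ signals preserves their joint distribution.

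Both hold if $q$ is uniform and each signal is correct with probability above $1/|Q|$, and otherwise uniform over the wrong grades.

The designer observes a *feature* $x$ for free. Agent $i$ observes a *low-quality signal* $s^l_i$ for free, which we also call his *type*. The vector $(x,s^l_1,\dots,s^l_n)$ is independent of the quality, the high-quality signals and the trusted report. We call its distribution the *structure*, and consider two kinds.

* In a **finite** structure, the vector has an arbitrary distribution on a finite set.
* In an **additive** structure, $x$ has a density on $\mathbb R$ and $s^l_i=x+\sigma e_i$. Here $\sigma\ge0$, and the $e_i$ are standard normal, independent of one another and of $x$.

All distributions are common knowledge. The low-quality signal of Gao et al. is the case $s^l_1=\dots=s^l_n=x$.

**Definition 1 (targeted spot-checking mechanism).** A mechanism consists of a *check policy* $p(x)\in[0,1]$, finite message sets, and reward functions. Each message includes a signal report in $Q\cup\{\bot\}$, where $\bot$ denotes abstention. Messages are sent simultaneously. The object is checked with probability $p(x)$, and $\chi\in\{0,1\}$ indicates a check. Each agent's reward lies in $[0,1]$. It may depend on $x$, on $\chi$, on all messages and, if $\chi=1$, on $s^t$. The *spot check probability* is $\bar p=\mathbb E[p(x)]$.

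After seeing his type, an agent chooses an action. He either sends a message without effort, or pays $c$ and sends a message that depends on $s_i^h$.

**Definition 2 (unique truthfulness).** A mechanism is *uniquely truthful* if it has a Bayes–Nash equilibrium and, in every such equilibrium, all agents almost surely invest effort and report their high-quality signals. Let $p_{\rm un}$ be the infimum of $\bar p$ over uniquely truthful mechanisms.

Besides allowing private noise and targeted checks, our model differs from that of Gao et al. in two respects. The effort decision may depend on the free signal. Also, we fix the total stake riding on one evaluation, so that no mechanism can win by scaling up its rewards.

For $0\le k\le n$, let $W_k$ be a list of $k$ of the high-quality and trusted signals other than $s^h_i$. Define
$$v_k=\sum_{a\in Q,\;w\in Q^k}\big(\Pr(s^h_i=a,W_k=w)-\Pr(s^h_i=a)\Pr(W_k=w)\big)^+ .$$
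This is the total variation distance between the law of $(s_i^h,W_k)$ and the product of its marginals. Hence $0=v_0\le v_1\le\dots\le v_n\le 1$. We assume $c<v_1$, so that a certain check can motivate effort. Finally, set
$$p_{\rm ds}=\frac{c}{v_1},\qquad \bar v=\frac{v_0+\dots+v_{n-1}}{n}.$$
Section 3 confirms that $p_{\rm ds}$ is the peer-insensitive benchmark. The closest earlier work falls into four groups.

**Report-Sensitive Mechanisms.** Zarkoob, Fu and Leyton-Brown (2019) let checks depend on reports and find the optimal dominant-strategy mechanism in their binary model. When the two grades are equally likely, it saves nothing over uniform checking. Our checks depend on the object instead.

**Hierarchical Mechanisms.** De Alfaro et al. (2016) use a bounded amount of supervision by telling each worker his level in a hierarchy. Goel and Faltings (2019) propagate trust from golden tasks through successive workers. Ichihashi, Li and Zou (2026) derive optimal monitoring hierarchies, and improve on them with confidential assignments and large, rare bonuses. Halac, Lipnowski and Rappoport (2021) use private contracts to make agents uncertain of their ranks. In these works the designer creates the ordering of the agents. Our designer assigns no roles, sends no private messages, and takes the agents' information as given.

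**Mechanisms That Correct for Cheap Signals.** Kong and Schoenebeck (2018) reward information beyond cheap signals. Yu and Zhang (2026) penalize resemblance to cheap signals sampled by the designer. They aim to make truthfulness the best equilibrium, whereas we use cheap signals to eliminate the untruthful ones.

**Global Games.** Our upper bounds use the contagion argument of Carlsson and van Damme (1993). Morris and Yildiz (2019) showed how the tails of the prior govern contagion through agents' beliefs about their ranks, and Sanchez Villalba (2015) applied global games to tax audits. The summation in Lemma 3 adapts an idea of Kajii and Morris (1997) and Morris, Oyama and Takahashi (2024). To our knowledge, the optimality over elicitation mechanisms and the matching isoperimetric bounds over check policies are new.

## 3 An Optimal Anonymous Mechanism

Fix a check policy. Let $S=(S_1,\dots,S_n)$ be a profile of sets of types, and let $N_i(S)=|\{j\ne i:s^l_j\in S_j\}|$. Define
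$$V_i(\tau,S)=\mathbb E\big[v_{\chi+N_i(S)}\mid s^l_i=\tau\big].$$
This quantity limits what effort can earn, because an agent can always invent a signal and act as though he had observed it.

**Lemma 1.** *In any mechanism, suppose that peers with types outside $S$ invest no effort. Then effort raises the best expected reward of agent $i$ of type $\tau$ by at most $V_i(\tau,S)$.*

*Proof.* Compare an action that sends $g(s^h_i)$ with the no-effort mixed action that sends $g(s')$, where $s'$ is an independent copy of $s_i^h$. Condition on $x$, $\chi$, all types and the peers' actions. These are jointly independent of the high-quality and trusted signals. The reward is now a $[0,1]$-valued function of the argument of $g$ and of at most $k=\chi+N_i(S)$ other signals. The two expectations therefore differ by at most $v_k$. Averaging completes the proof. ∎

A single family of scores attains this limit. It extends the correlated agreement score of Shnayder et al. (2016) to several references:
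$$u_k(a,w)=\mathbf 1\big[\Pr(s^h_i=a,W_k=w)>\Pr(s^h_i=a)\Pr(W_k=w)\big].$$

**Lemma 2.** *The value $\beta_k=\mathbb E[u_k(a,W_k)]$ does not depend on $a$. For every $g:Q\to Q$ we have $\mathbb E[u_k(g(s^h_i),W_k)]\le\beta_k+v_k$, with equality when $g$ is the identity.*

*Proof.* Both $u_k$ and the law of $W_k$ are invariant under the transitive group, which gives the first claim. Under the product of the marginals, $u_k(g(s_i^h),W_k)$ therefore has mean $\beta_k$. Passing to the joint law adds at most $v_k$. For the identity it adds exactly $v_k$, by definition. ∎

If rewards ignore peers, Lemma 1 with $S=\emptyset$ shows that effort requires $v_1\mathbb E[p(x)\mid s_i^l]\ge c$ almost surely. Hence $\bar p\ge p_{\rm ds}$. By Lemma 2, checking with constant probability $p_{\rm ds}$ and paying $u_1$ makes truthful effort a best response to everything. Thus targeting does not help a peer-insensitive mechanism.

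To use peers, we must know whose reports are real. We therefore separate the message on which an agent is mainly paid from the message against which others are paid. The latter then needs only a small incentive, a device that goes back to Abreu and Matsushima (1992).

Let $b_a$ be the posterior of $s^t$ given $s_i^h=a$, and let $b_\bot$ be its prior. Let
$$R(r,t)=1-\tfrac12\sum_{a\in Q}\big(b_r(a)-\mathbf 1[a=t]\big)^2\in[0,1]$$
be the quadratic score of $b_r$.

**Definition 3 (report-and-bet mechanism).** Agent $i$ submits a signal report $r_i\in Q\cup\{\bot\}$ and a *bet* $a_i\in Q$. Let $w_i$ list the other agents' non-abstaining signal reports, together with $s^t$ if the object is checked. For a parameter $\varepsilon\in(0,1)$, agent $i$ receives
$$(1-\varepsilon)\,u_{|w_i|}(a_i,w_i)+\varepsilon\,\chi\,R(r_i,s^t).$$

**Definition 4 (cascade).** The *cascade* of a check policy is the increasing sequence given by $S^0_i=\emptyset$ and $S_i^{r+1}=\{\tau:V_i(\tau,S^r)>c\}$. It is *complete* if, for each $i$, almost surely $s_i^l\in\bigcup_rS_i^r$.

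The first round contains the types that the checks alone can motivate. Each later round adds the types that can be motivated once the earlier ones work.

**Theorem 1 (Optimality).** *Fix a finite or additive structure.*

*(a) The check policy of every uniquely truthful mechanism has a complete cascade.*

*(b) Suppose that $p(\cdot)$ has a complete cascade, and let $\eta\in(0,1)$. For all sufficiently small $\varepsilon$, the report-and-bet mechanism with policy $\eta+(1-\eta)p(\cdot)$ is uniquely truthful. Moreover, for almost every type, only truthful effort survives iterated elimination of strictly dominated actions.*

*Consequently, $p_{\rm un}$ is the infimum of $\bar p$ over policies with complete cascades.*

*Proof.* See Appendix A. ∎

The scores $u_k$ and $R$ do not depend on the structure. In general they do depend on the law of the high-quality signals, so the mechanism is not universal in the sense of Gao et al. With two equally likely grades and symmetric errors, however, $u_k$ simply pays for matching the strict majority of $w_i$.

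Label symmetry is used only in Lemma 2. Without it, all our lower bounds hold unchanged. The upper bounds then hold for rewards in $[-1,1]$, on replacing $u_k(a,w)$ by $u_k(a,w)-\mathbb E[u_k(a,W_k)]$.

## 4 When Do Low-Quality Signals Help?

A constant policy above $p_{\rm ds}$ puts every type in $S^1$, so $p_{\rm un}\le p_{\rm ds}$ always. A constant policy at or below $p_{\rm ds}$ leaves $S^1$ empty, so savings require targeting. If every agent sees $x$ exactly, a type outside $S^r$ has no peers in $S^r$. Completeness then requires $p(x)>p_{\rm ds}$ almost surely, and $p_{\rm un}=p_{\rm ds}$.

Peer comparison, targeting and noise are thus each necessary. For finite structures we can say exactly what kind of noise is needed. Form a graph on the pairs (agent, type) of positive probability, joining two pairs if they occur together with positive probability. The realized types all lie in one component $C$, which represents what is common knowledge. Say that the agents *agree* if their posteriors $\Pr(x\in\cdot\mid s^l_i)$ almost surely coincide.

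**Theorem 2 (Disagreement).** *Fix a finite structure. If the agents agree, then $p_{\rm un}=p_{\rm ds}$. If they do not agree and $C$ is determined by $x$, then $p_{\rm un}<p_{\rm ds}$.*

*Proof.* See Appendix B. ∎

The condition on $C$ holds automatically when the graph is connected.

Next we bound the savings. Within any group of graders, the first to join the cascade can rely on no peer, the second on at most one, and so on. Spot checks must cover any shortfall. Write
$$\Gamma(k)=v_0+\dots+v_{k-1},\qquad K_A=|\{i:s_i^l\in A_i\}|,$$
with $\Gamma(0)=0$.

**Lemma 3.** *Let $r\ge1$, and suppose that $S_i^{r-1}\subseteq A_i\subseteq S_i^r$ for all $i$. Then*
$$v_n\,\bar p\ \ge\ \mathbb E\big[cK_A-\Gamma(K_A)\big].$$

*Proof.* See Appendix C. ∎

**Theorem 3 (A floor).** *For every finite or additive structure,*
$$p_{\rm un}\ \ge\ p_{\min}:=\frac{n\,(c-\bar v)^+}{v_n}.$$

*Proof.* Apply Lemma 3 to a complete cascade with $A=S^r$, and let $r\to\infty$. Then $K_A\to n$ almost surely, and $\Gamma(n)=n\bar v$. ∎

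## 5 How Much Ground Truth Does Noise Save?

We now turn to additive structures. Let $\Phi$ be the standard normal distribution function, let $\bar\Phi=1-\Phi$, and let $G$ be a standard normal variable. Define
$$H(y)=\mathbb E\big[v_{\mathrm{Bin}(n-1,\bar\Phi(y))}\big],\qquad F(\lambda)=\mathbb E[H(\lambda+G)].$$
Consider an agent who can rely on exactly those peers whose impressions exceed his own. His gain from effort is $H(y)$ if his noise is $y$, and $F(\lambda)$ if his noise has law $N(\lambda,1)$.

The sequence $v_k$ is nondecreasing and $v_1>v_0$, so both functions are continuous and strictly decreasing. At $\lambda=0$ the agent's rank is uniform, so $F(0)=\bar v$. Also $F(\lambda)\to0$ as $\lambda\to\infty$.

**Definition 5 (critical bias).** If $c<\bar v$, let $\lambda_*>0$ be the unique solution of $F(\lambda_*)=c$.

Since $\bar v\ge(1-1/n)v_1$, the condition $c<\bar v$ holds whenever $p_{\rm ds}<1-1/n$. For two agents, $F(\lambda)=v_1\bar\Phi(\lambda/\sqrt2)$, which gives
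$$\lambda_*=\sqrt2\,\Phi^{-1}(1-p_{\rm ds}).$$

An agent with an extreme impression suspects that his own noise is partly responsible. He therefore doubts that any peer's impression is more extreme. The number $\lambda_*$ measures how much of this suspicion a cascade can withstand.

The designer might try to avoid the problem with an irregular policy that starts cascades in many places. By Lemma 3, this could help only if some sets of types gathered an object's graders together better than a tail does. For a normal feature, none do. When all the $A_i$ equal one set $A$, we again write $K_A$.

**Lemma 4.** *Let $x$ be normal, with any mean and positive variance, and let $\sigma>0$. If $A$ is a Borel set and $B=(T,\infty)$ satisfies $\Pr(s^l_1\in A)\le\Pr(s^l_1\in B)$, then*
$$\mathbb E[\Gamma(K_A)]\le\mathbb E[\Gamma(K_B)]=n\,\mathbb E\big[\mathbf 1[s^l_1>T]\,H(e_1)\big].$$

*Proof.* See Appendix D, where we derive this from an inequality of Borell (1985). ∎

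With a standard normal feature, type $\tau$ expects his noise to be about $\sigma\tau$. Checks must therefore start the cascade near $\lambda_*/\sigma$, after which it sustains itself.

**Theorem 4 (Normal features).** *Let $x$ be standard normal, and let $\sigma\downarrow0$. Then $p_{\rm un}\to p_{\min}$. If $c<\bar v$, then moreover*
$$p_{\rm un}=\exp\left(-\frac{\lambda_*^2/2+o(1)}{\sigma^2}\right).$$

*Proof.* See Appendix E. ∎

Thus slight perceptual noise is, in the limit, as useful as any finite structure, including one that the designer could build by sending private messages.

With exponential tails, an agent's suspicion stays bounded however extreme his impression is. The cascade can then start arbitrarily far out at a fixed noise level.

**Theorem 5 (Laplace features).** *Let $x$ have density $\frac12e^{-|x|}$. Then $p_{\rm un}=0$ if and only if $c<\bar v$ and $0<\sigma\le\lambda_*$. In that case, the policy $p(x)=\mathbf 1[x>x_0]$ has a complete cascade for every cutoff $x_0$.*

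*Proof.* See Appendix F. ∎

In this range, the instructor may check as small a fraction of the longest essays as she likes, together with an arbitrarily small uniform sample. In every equilibrium, all essays are then read and graded truthfully.

## 6 Conclusions and Future Work

An irrelevant feature that every grader perceives identically cannot reduce the need for ground truth. When graders perceive it slightly differently, it can carry the effect of a few targeted checks to every object. In our model, one anonymous reward rule extracts all of this benefit, and we obtained sharp bounds on its size for normal and Laplace features.

These guarantees have limits. They use many rounds of strategic reasoning, whereas the peer-insensitive mechanism needs one. The incentive for an honest signal report is strict but small. We also assumed that agents neither collude nor pool their impressions. Experiments could show how far real cascades travel.

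Our lower bounds concern a single object and checks that do not depend on reports. It remains open how targeting combines with report-sensitive checks, with stakes pooled across objects, and with low-quality signals that carry some information about quality.

## A Proof of Theorem 1

We use the following result of Milgrom and Weber (1985). A Bayesian game with finitely many actions and bounded measurable payoffs has an equilibrium if the joint law of the types is absolutely continuous with respect to the product of its marginals. This covers finite structures and additive structures with $\sigma>0$. When $\sigma=0$, each $x$ defines a finite game of complete information. The Nash correspondence has a closed graph, so an equilibrium can be selected measurably in $x$.

**(a)** Fix a mechanism, and let $S_i=\bigcup_rS_i^r$. For $\tau\notin S_i$, monotone convergence gives
$$V_i(\tau,S)=\lim_rV_i(\tau,S^r)\le c.$$
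Modify the game by charging types outside $S$ an additional $2$ for effort, and take an equilibrium of the modified game. Rewards lie in $[0,1]$, so these types almost surely invest no effort. By Lemma 1, they would gain nothing from effort even without the additional charge. The payoffs of the other types are unchanged.

The profile is therefore an equilibrium of the original game. If the cascade is incomplete, some agent shirks in it with positive probability.

**(b)** Let $c'=(1-\eta)c+\eta v_1>c$, and take $0<\varepsilon\le1-c/c'$. Let $V$ and $S^r$ refer to the policy $p(\cdot)$, and let $V'$ refer to the new policy. For $\tau\in S_i^{r+1}$,
$$V'_i(\tau,S^r)=(1-\eta)V_i(\tau,S^r)+\eta\,\mathbb E[v_{1+N_i(S^r)}\mid s_i^l=\tau]>c'. \tag{1}$$

Call an action *candid* if it reports $r_i=\bot$ without effort, or $r_i=s^h_i$ with effort. An agent's signal report affects his own reward only through $R$. Every type is checked with probability at least $\eta$. Conditional on a check, his belief about $s^t$ is $b_\bot$ without effort and $b_{s_i^h}$ with effort. The quadratic score is strictly proper, and these beliefs are distinct. Hence every non-candid action is strictly dominated by the candid action with the same effort and bets.

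Now suppose that all agents are candid and that all types in $S^r$ invest effort. Condition on $x$, $\chi$, the types and the peers' effort decisions. Then $w_i$ is a list of $k\ge\chi+N_i(S^r)$ genuine signals. By Lemma 2, every bet made without effort has expected score $\beta_k$, while betting $s_i^h$ has expected score $\beta_k+v_k$. By properness, effort does not lower the expected value of $R$.

Using (1), a type $\tau\in S_i^{r+1}$ therefore prefers candid effort with the bet $s_i^h$ to every no-effort action, by at least
$$(1-\varepsilon)V'_i(\tau,S^r)-c>0.$$
By induction on $r$, only candid effort survives for every type in the cascade. The same induction, applied to almost every type, shows that every equilibrium is truthful.

Finally, consider the profile in which everyone invests effort and sends $r_i=a_i=s_i^h$. By properness and Lemma 2, this action is optimal among actions with effort. By the last display, it beats all no-effort actions for almost every type. So the profile is an equilibrium.

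Letting $\eta\downarrow0$ and combining with (a) gives the formula for $p_{\rm un}$. ∎

## B Proof of Theorem 2

Suppose that the agents agree. Adjacent types have the same posterior about $x$. This posterior is therefore constant on each component, and equals $\Pr(x\in\cdot\mid C)$.

Take a complete cascade. In each component, choose a type $\tau$ that enters earliest, say in round $r+1$. None of its neighbors is in $S^r$, so
$$c<V_i(\tau,S^r)=v_1\mathbb E[p(x)\mid C].$$
Averaging over components gives $\bar p>p_{\rm ds}$. By Theorem 1, $p_{\rm un}=p_{\rm ds}$.

Suppose instead that the agents do not agree. Then some component $C_0$ contains a type $\tau_0$ whose posterior differs from $\Pr(x\in\cdot\mid C_0)$. Choose $x_0$ and $\alpha$ with
$$\Pr(x=x_0\mid C_0)<\alpha<\Pr(x=x_0\mid\tau_0).$$
Because $x$ determines $C$, for small $\delta>0$ we may define
$$p(x)=\begin{cases}p_{\rm ds}+\delta\,(\mathbf 1[x=x_0]-\alpha)&\text{if }C=C_0,\\ p_{\rm ds}+\delta^2&\text{otherwise.}\end{cases}$$
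The term of order $\delta$ in $\bar p$ is negative, so $\bar p<p_{\rm ds}$ for small $\delta$. The type $\tau_0$ and all types outside $C_0$ belong to $S^1$.

Let $\kappa$ be the smallest positive value of $\Pr(s^l_j=\tau'\mid s^l_i=\tau)$ over all agents and types. If a type $\tau$ in $C_0$ has a neighbor in $S^r$, then
$$\frac{V_i(\tau,S^r)}{v_1}\ge\Pr\big(\chi+N_i(S^r)\ge1\mid s_i^l=\tau\big)\ge p_{\rm ds}-\delta+(1-p_{\rm ds}-\delta)\kappa .$$
For small $\delta$ this exceeds $p_{\rm ds}$, so $\tau\in S_i^{r+1}$. Since $C_0$ is connected, the cascade is complete. Theorem 1 gives $p_{\rm un}<p_{\rm ds}$. ∎

## C Proof of Lemma 3

Let $\rho_i$ be the first round in which $s_i^l$ belongs to the cascade, with $\rho_i=\infty$ if there is none. Let $M_i=|\{j:\rho_j<\rho_i\}|$. Whenever $\rho_i$ is finite,
$$\mathbb E[v_{\chi+M_i}\mid s_i^l]=V_i(s_i^l,S^{\rho_i-1})>c.$$
Multiply by $\mathbf 1[s_i^l\in A_i]$, take expectations and sum over $i$:
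$$c\,\mathbb E[K_A]\le\mathbb E\Big[\sum_{i:\,s^l_i\in A_i}v_{\chi+M_i}\Big].$$

If $s_i^l\in A_i$ and $\rho_j<\rho_i$, then $\rho_j\le r-1$, and so $s_j^l\in A_j$. Order the $K_A$ agents in the sum by $\rho_i$. The $k$th of them has $M_i\le k-1$. The sum is therefore at most
$$\sum_{k=0}^{K_A-1}v_{\chi+k}=\Gamma(K_A)+\chi v_{K_A}\le\Gamma(K_A)+\chi v_n .$$
Since $\mathbb E[\chi]=\bar p$, the lemma follows. ∎

We record a consequence for additive structures. There the sets $S_i^r$ are the same for all agents, and the law of $s_i^l$ has no atoms. For a complete cascade and any $\mu\in(0,1)$, we can thus choose a set $A$ of probability exactly $\mu$ between two consecutive rounds. Together with Theorem 1, this gives
$$v_n\,p_{\rm un}\ \ge\ nc\mu-\sup_{A:\ \Pr(s_1^l\in A)=\mu}\mathbb E[\Gamma(K_A)]. \tag{2}$$

## D Proof of Lemma 4

Borell's (1985) inequality states the following. Let $X,Y$ be jointly normal with positive correlation, and let $D,A$ be Borel sets. Let $D^*,B$ be upper half-lines, possibly empty or all of $\mathbb R$, with $\Pr(X\in D^*)=\Pr(X\in D)$ and $\Pr(Y\in B)\ge\Pr(Y\in A)$. Then
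$$\Pr(X\in D,\,Y\in A)\le\Pr(X\in D^*,\,Y\in B).$$

Define $P_A(x)=\Pr(x+\sigma G\in A)$ and $\Psi(y)=\mathbb E[\Gamma(\mathrm{Bin}(n,y))]$. The types are independent given $x$, so $\mathbb E[\Gamma(K_A)]=\mathbb E[\Psi(P_A(x))]$.

We have $\Psi(0)=\Psi'(0)=0$. With $J\sim\mathrm{Bin}(n-2,y)$,
$$\Psi''(y)=n(n-1)\,\mathbb E[v_{J+1}-v_J]\ge0.$$
Since $\Psi(y)=\int_0^1(y-a)^+\Psi''(a)\,da$, it suffices to compare $\mathbb E[(P_A-a)^+]$ with $\mathbb E[(P_B-a)^+]$ for each $a$. Taking $D=\{x:P_A(x)>a\}$,
$$\begin{aligned}\mathbb E[(P_A-a)^+]&=\Pr(x\in D,\,s_1^l\in A)-a\Pr(x\in D)\\&\le\Pr(x\in D^*,\,s_1^l\in B)-a\Pr(x\in D^*)\ \le\ \mathbb E[(P_B-a)^+].\end{aligned}$$

For the equality in the lemma, order the agents in $B$ from the top. Almost surely, they have $0,1,\dots,K_B-1$ peers with larger noise. Hence, for every fixed $x$,
$$\Psi(P_B(x))=n\,\mathbb E\big[\mathbf 1[x+\sigma e_1>T]\,H(e_1)\big]. \tag{3}$$
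Averaging over $x$ completes the proof. ∎

## E Proof of Theorem 4

For $p_0\in[0,1]$, let $\chi_0$ be an independent Bernoulli$(p_0)$ variable. Define
$$H_{p_0}(y)=\mathbb E\big[v_{\chi_0+\mathrm{Bin}(n-1,\bar\Phi(y))}\big],\qquad F_{p_0}(\lambda)=\mathbb E[H_{p_0}(\lambda+G)].$$
These functions are continuous and nonincreasing. We have $H_0=H$, $F_0=F$, and $F_{p_0}(0)=\bar v+p_0v_n/n$.

**Lemma 5.** *Consider an additive structure with $\sigma>0$ and a policy with $p(\cdot)\ge p_0$. Suppose that, for some $T$ and $\delta>0$, every type above $T$ lies in $S^1$, and*
$$\mathbb E[H_{p_0}(e_i+\delta)\mid s_i^l=\tau]>c\quad\text{for all }\tau\le T.$$
*Then the cascade is complete.*

*Proof.* Suppose that $S^r\supseteq(\theta,\infty)$ with $\theta\le T$, and let $\tau\in(\theta-\sigma\delta,\theta]$. Given $s_i^l=\tau$, every peer with $e_j>e_i+\delta$ has a type in $S^r$. The peers' noises are independent of $(x,e_i)$, and we can couple $\chi\ge\chi_0$. Therefore
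$$V_i(\tau,S^r)\ge\mathbb E[H_{p_0}(e_i+\delta)\mid s_i^l=\tau]>c,$$
and $S^{r+1}\supseteq(\theta-\sigma\delta,\infty)$. The claim follows by induction. ∎

Let $x$ be standard normal, and put $\gamma=\sqrt{1+\sigma^2}$. Then $s_i^l\sim N(0,\gamma^2)$. Given $s_i^l=\tau$,
$$e_i\sim N(\sigma\tau/\gamma^2,\,1/\gamma^2),\qquad x\sim N(\tau/\gamma^2,\,\sigma^2/\gamma^2).$$

**Upper bounds.** Fix $p_0$ and $0<\lambda_0<\lambda_1$ with $F_{p_0}(\lambda_1)>c$. Choose $\delta>0$ with $F_{p_0}(\lambda_1+\delta)>c$. Let $p(x)=1$ for $x>\lambda_0/\sigma$ and $p(x)=p_0$ otherwise, and let $T=\lambda_1/\sigma$.

Every type above $T$ is checked with probability at least $\Phi\big((\lambda_1/\gamma^2-\lambda_0)\gamma/\sigma^2\big)$. This tends to $1$ as $\sigma\to0$. Since $v_1>c$, these types lie in $S^1$ for small $\sigma$. For every $\tau\le T$,
$$\mathbb E[H_{p_0}(e_i+\delta)\mid s_i^l=\tau]\ge\mathbb E\big[H_{p_0}(\lambda_1/\gamma^2+G/\gamma+\delta)\big],$$
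and the right side tends to $F_{p_0}(\lambda_1+\delta)>c$. By Lemma 5 and Theorem 1, for all small $\sigma$,
$$p_{\rm un}\le p_0+\bar\Phi(\lambda_0/\sigma). \tag{4}$$

Note that $p_{\min}\le p_{\rm ds}<1$. Every $p_0\in(p_{\min},1)$ has $F_{p_0}(0)>c$, so suitable $\lambda_0,\lambda_1$ exist. Thus (4) and Theorem 3 give $p_{\rm un}\to p_{\min}$.

If $c<\bar v$, we may take $p_0=0$ and any $0<\lambda_0<\lambda_1<\lambda_*$. Since $\log\bar\Phi(z)\sim-z^2/2$ as $z\to\infty$, we obtain
$$\limsup_{\sigma\to0}\sigma^2\log p_{\rm un}\le-\lambda_*^2/2.$$

**Lower bound.** Let $c<\bar v$ and fix $\lambda>\lambda_*$. Put $\zeta=(c-F(\lambda))/2>0$ and $T=\lambda/\sigma$. For small $\sigma$ and every $\tau>T$,
$$\mathbb E[H(e_1)\mid s_1^l=\tau]\le\mathbb E[H(\lambda/\gamma^2+G/\gamma)]\le c-\zeta.$$
Let $\mu=\Pr(s^l_1>T)=\bar\Phi(\lambda/(\sigma\gamma))$. By Lemma 4, every set $A$ of probability $\mu$ has $\mathbb E[\Gamma(K_A)]\le n(c-\zeta)\mu$. By (2),
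$$p_{\rm un}\ge\frac{n\zeta}{v_n}\,\bar\Phi\Big(\frac{\lambda}{\sigma\gamma}\Big).$$
Hence $\liminf_{\sigma\to0}\sigma^2\log p_{\rm un}\ge-\lambda^2/2$. Letting $\lambda\downarrow\lambda_*$ completes the proof. ∎

## F Proof of Theorem 5

Section 4 shows that $p_{\rm un}=p_{\rm ds}>0$ when $\sigma=0$. So fix $\sigma>0$. The condition in the theorem is then equivalent to $F(\sigma)\ge c$.

Let $\phi$ be the standard normal density. Given $s_i^l=\tau$, the density of $e_i$ at $y$ is proportional to $\phi(y)\exp(-|\tau-\sigma y|)$. We use two comparisons.

1. The ratio of this density to $\phi(y-\sigma)$ is proportional to $\exp(-|\tau-\sigma y|-\sigma y)$, which is nonincreasing and nonconstant. So, given any type, $e_i$ is stochastically smaller than $\sigma+G$, and the two laws differ.
2. For $\tau<T$, the function $\exp(|T-\sigma y|-|\tau-\sigma y|)$ is nonincreasing in $y$. So $e_i$ is stochastically smaller given $\tau$ than given $T$.

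### The case $F(\sigma)\ge c$

Let $p(x)=\mathbf 1[x>x_0]$. By comparison 1, type $\tau$ is checked with probability at least $\Phi((\tau-x_0)/\sigma-\sigma)$. Hence all types above some $T$ lie in $S^1$.

Since $H$ is strictly decreasing, comparison 1 also gives
$$\mathbb E[H(e_i)\mid s_i^l=T]>F(\sigma)\ge c.$$
Choose $\delta>0$ with $\mathbb E[H(e_i+\delta)\mid s_i^l=T]>c$. By comparison 2, the same inequality holds for all types $\tau\le T$. Lemma 5 shows that the cascade is complete. Letting $x_0\to\infty$ in Theorem 1 gives $p_{\rm un}=0$.

### The case $F(\sigma)<c$

We first prove a sharp inequality for an exponential weight, and then apply it to each tail of the Laplace distribution.

**Step 1: an exponential inequality.** With $P_A$ and $\Psi$ as in Appendix D, define
$$I(A)=\int_{\mathbb R}e^{-x}P_A(x)\,dx,\qquad J(A)=\int_{\mathbb R}e^{-x}\Psi(P_A(x))\,dx.$$
We claim that every Borel set $A$ satisfies
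$$J(A)\le nF(\sigma)\,I(A). \tag{5}$$

Under the substitution $\tau=x+\sigma y$,
$$e^{-x}\phi(y)\,dx\,dy=e^{\sigma^2/2}\,e^{-\tau}\,\phi(y-\sigma)\,d\tau\,dy. \tag{6}$$
For a half-line $B=(T,\infty)$, equations (3) and (6) give $I(B)=e^{\sigma^2/2-T}$ and $J(B)=nF(\sigma)I(B)$.

For general $A$, we may assume $I(A)<\infty$. Choose a half-line $B$ with $I(B)>I(A)$. For $t>0$, the weight $\omega_t(x)=e^{-x-tx^2}$ is proportional to a normal density, and it increases to $e^{-x}$ as $t\downarrow0$. Thus $\int\omega_tP_A\le\int\omega_tP_B$ for small $t$, and Lemma 4 gives
$$\int\omega_t\Psi(P_A)\le\int\omega_t\Psi(P_B)\le nF(\sigma)I(B).$$
Letting $t\downarrow0$ and then $I(B)\downarrow I(A)$ proves (5).

**Step 2: the two tails.** Let $\Pr(s_1^l\in A)=\mu$ and $L>0$. Split $A$ into
$$A_+=A\cap(L,\infty),\qquad A_-=A\cap(-\infty,-L),\qquad A_0=A\cap[-L,L].$$
The Laplace density is at most $\frac12e^{-x}$, with equality for $x>0$. In (6), the condition $x>0$ reads $y<\tau/\sigma$. Hence
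$$\mathbb E[\Gamma(K_{A_+})]\le\tfrac12J(A_+),\qquad\Pr(s^l_1\in A_+)\ge\tfrac12I(A_+)\,\Phi(L/\sigma-\sigma).$$
Apply (5), and treat $A_-$ by reflection. This yields
$$\mathbb E[\Gamma(K_{A_+})+\Gamma(K_{A_-})]\le\frac{nF(\sigma)\,\mu}{\Phi(L/\sigma-\sigma)}. \tag{7}$$

**Step 3: the remaining configurations.** Let $\mathcal E$ be the event that, for some $i\ne j$, one of the following holds:

* $s_i^l\in A$ and $s_j^l\in A_0$;
* $s_i^l\in A_+$ and $s_j^l\in A_-$.

Outside $\mathcal E$, either $K_A\le1$, or all the types in $A$ lie in the same tail. Since $\Gamma(0)=\Gamma(1)=0$ and $\Gamma\le n$,
$$\Gamma(K_A)\le\Gamma(K_{A_+})+\Gamma(K_{A_-})+n\mathbf 1[\mathcal E]. \tag{8}$$

Let $m_L>0$ be the minimum of the density of $s_1^l$ on $[-L,L]$. Then $A_0$ has Lebesgue measure at most $\mu/m_L$. Given $s_i^l$, the density of $s_j^l$ is at most $1/\sigma$, so
$$\Pr(s_j^l\in A_0\mid s_i^l)\le\frac{\mu}{\sigma m_L}.$$
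Given $s_i^l=\tau>L$, the event $s_j^l<-L$ requires $e_i-e_j>2L/\sigma$. By comparison 1, its probability is at most $\bar\Phi((2L/\sigma-\sigma)/\sqrt2)$. A union bound over pairs, together with (7) and (8), gives
$$\frac{\mathbb E[\Gamma(K_A)]}{n\mu}\le\frac{F(\sigma)}{\Phi(L/\sigma-\sigma)}+n^2\,\bar\Phi\Big(\frac{2L/\sigma-\sigma}{\sqrt2}\Big)+\frac{n^2\mu}{\sigma m_L}.$$

Let $\zeta=(c-F(\sigma))/2>0$. Choose $L$ large and then $\mu>0$ small, so that the right side is at most $c-\zeta$. Neither choice depends on $A$. By (2),
$$p_{\rm un}\ge\frac{n\zeta\mu}{v_n}>0.\qquad∎$$
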